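# The Phase Transition of First-Order Sparse Recovery Is the Minimax Denoising Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian measurements are needed by methods that use the sensing matrix only through matrix–vector products. This class contains hard thresholding with any momentum rule and any model projection. For every structured sparsity model, the threshold is the model's minimax denoising risk. Above it, polylogarithmically many products suffice. Below it, the number of products must be nearly linear in the sparsity, however much computation is done between them. For a broad class of signals with independent entries or blocks, we also show that approximate message passing cannot be beaten with fewer than $cN$ products, where $N$ is the dimension. Earlier optimality results covered a constant number of Lipschitz iterations.

## 1 Introduction

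We study the following *first-order recovery* problem: a signal $x$ from a known model $\Sigma\subset\mathbb R^N$ is observed as
$$u=\Phi x+\sigma w,$$
where $\Phi\in\mathbb R^{M\times N}$ and $w\in\mathbb R^M$ have independent standard Gaussian entries. We must estimate $x$ using few products with $\Phi$ and $\Phi^T$.

Hard thresholding methods are of this kind, since they alternate gradients of $f(v)=\|u-\Phi v\|^2$ with projections onto $\Sigma$. Cevher and Jafarpour [1] combined them with Nesterov's method. In their experiments the resulting algorithm, NIHT, recovered about 25% more nonzero coefficients than $\ell_1$ minimization, and gained further from structure. How far can any combination of gradients, momentum and combinatorial optimization move the phase transition? We answer this question.

## 2 Preliminaries

A *support model* is a union $\Sigma=\bigcup_{S\in\mathcal M}\mathbb R^S$ of coordinate subspaces with $|S|=K$. Plain, block, clustered, tree and separated sparsity are examples [1, 2]. More generally, $\Sigma$ may be a *cone*, meaning any set closed under positive scaling.

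A *$T$-query algorithm* receives $u$ and adaptively asks for $T$ products $\Phi v$ (right queries) or $\Phi^Tp$ (left queries). It then returns $\hat x$. Answers are exact, and the algorithm may perform arbitrary randomized measurable computations. A gradient costs two queries, and a model projection is free. The signal is always independent of $\Phi$ and $w$.

Throughout, $z$ and $\xi$ denote standard Gaussian vectors, $\Pi_V$ is orthogonal projection onto $V$, and $N\ge2$. Constants $c,C>0$ are absolute unless stated otherwise. A *denoiser* is a possibly randomized measurable map $\psi:\mathbb R^N\to\mathbb R^N$. The *minimax denoising risk* is
$$\mathcal R=\inf_\psi\ \sup_{x\in\Sigma}\ \mathbb E\|\psi(x+z)-x\|^2. \tag{1}$$
We write $\mathcal R_\zeta$ for the same quantity with the restriction $\|x\|\le1/(2\zeta)$. Always $\mathcal R_\zeta\le\mathcal R\le N$, and $\mathcal R\ge K$ for support models.

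We use three standard facts.

* For $0<\kappa<1$, each of the events $\chi^2_m>(1+\kappa)m$ and $\chi^2_m<(1-\kappa)m$ has probability at most $e^{-\kappa^2m/8}$.
* If $\mathbb P(z\in G)\ge e^{-a}$, then $\operatorname{dist}(z,G)\le\sqrt{2a}+\sqrt{2b}$ with probability at least $1-e^{-b}$.
* A ball or sphere of radius $r\ge1$ in $\mathbb R^k$ has a $1$-net of size at most $(3r)^k$.

## 3 Message passing and the first-order threshold

In [3], Donoho, Johnstone and Montanari propose that the phase transition of approximate message passing (AMP) equals the worst-case risk of its denoiser. The underlying state evolution is rigorous for Lipschitz denoisers when $M$ and $N$ grow proportionally [4, 5]. For convex regularizers, a parallel formula follows from [6, 7].

In the other direction, Celentano, Montanari and Wu [8] and Montanari and Wu [9] show that AMP is optimal among first-order methods with Lipschitz updates, for a number of iterations that stays fixed as $N\to\infty$. This leaves open whether a longer run can cross the AMP threshold. Other evidence of hardness concerns local search [10] and low-degree polynomials [11]. Lower bounds for unrestricted matrix–vector queries are known for eigenvector computation [12] and ill-conditioned least squares [13].

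Our main result shows that (1) is the threshold for the whole class of query algorithms.

**Theorem 1** *Let $\sigma=0$ and $0<\epsilon,\zeta\le1/2$.*

*(a) Let $\Sigma$ be a cone, $T=\lceil C\epsilon^{-5}\log^2(1/\zeta)\log N\rceil$, and $M\ge(1+\epsilon)\mathcal R+T$. There is a $T$-query algorithm that, for each $x\in\Sigma$ with $\|x\|\le1$, achieves $\|\hat x-x\|\le\zeta$ with probability at least $1-1/N$.*

*(b) Let $\Sigma$ be a support model and $M\le(1-\epsilon)\mathcal R$. Suppose a $T$-query algorithm achieves $\|\hat x-x\|\le N^{-4}$ with probability at least $1/2$ for each $x\in\Sigma$ with $\|x\|\le1$. Then*
$$T+1\ge c\min\{K,\ \epsilon^4\mathcal R/\log N\}.$$

*(c) Let $\Sigma$ be a cone and $M\le(1-\epsilon)\mathcal R_\zeta$. Suppose a $T$-query algorithm achieves $\|\hat x-x\|\le\zeta$ with probability at least $1/2$ for each $x$ with $\|x\|\le1$ and $\operatorname{dist}(x,\Sigma)\le\zeta/N$. Then*
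$$T+1\ge c\,\epsilon^4\mathcal R_\zeta/\log(N/\zeta).$$

For random signals we can remove the logarithm, allow noise, and identify the error itself. Fix $J\ge1$, $\rho\in(0,1]$, $\eta_0,\delta>0$, $\sigma_0\ge0$, and a random vector $X^0\in\mathbb R^J$ with finite second moment. Let $x$ consist of $N/J$ independent blocks. Each block is zero with probability $1-\rho$, and otherwise is distributed as $X^0+\eta_0\xi$, with $\xi$ independent of $X^0$. Let $M/N\to\delta$ and $\sigma^2=\sigma_0^2N$.

Write $\operatorname{mmse}(\tau^2)$ for the Bayes risk per coordinate of estimating $x$ from $x+\tau z$, and put
$$D_*=\sup\Big\{D>0:\ \operatorname{mmse}\Big(\frac{D+\sigma_0^2}{\delta}\Big)>D\Big\},\qquad \sup\emptyset=0. \tag{2}$$

**Theorem 2** *For every $D<D_*$ there is $c>0$, depending on $D$ and the fixed parameters, such that*
$$\sup_{\text{algorithms with }T\le cN}\ \mathbb P\big(\|\hat x-x\|^2\le DN\big)\longrightarrow0 .$$

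AMP with Lipschitz approximations of the posterior mean approaches the largest fixed point of the map in (2) [4, 5]. That fixed point equals $D_*$ wherever the monotone function $\delta\mapsto D_*$ is continuous. Theorem 2 is therefore sharp for all but countably many $\delta$.

Both lower bounds come from one finite-dimensional statement. It says that $T$ queries are worth one noisy copy of the signal, up to a factor in the success probability.

**Theorem 3** *Let $T<M$, $0<\kappa<1$ and $d,\eta,A>0$. Put*
$$\tau^2=\frac{d^2+\sigma^2}{(1+\kappa)M},\quad Q=3T+3,\quad \beta=A\sqrt{\eta^{-2}+\tau^{-2}},\quad \Gamma=2^T\beta^2\Big(e+\frac{e\sqrt{N\beta}}{Q}\Big)^{2Q}.$$
*For every $T$-query algorithm there is a denoiser $\psi$ with the following property. Let $|S|\ge Q+2$, $x^0\in\mathbb R^S$, $r>0$, and $x=x^0+\eta\xi_S$, where $\xi_S$ is standard Gaussian on $\mathbb R^S$. Then*
$$\begin{aligned}&\mathbb P\big(\|\hat x-x\|\le d,\ \|x-x^0\|\le r,\ \|x\|_1\le A\big)\\ &\qquad\le\Gamma\,\mathbb P\big(\|\psi(x+\tau z)-x^0\|\le d+r\big)+(T+1)e^{-\kappa^2M/8}.\end{aligned}\tag{3}$$

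The proofs are in the appendix. We first simulate the algorithm exactly from a noisy copy of $x$, its norm, and $O(T)$ linear measurements of it. We then show that these measurements can be answered with a randomly guessed $O(T)$-sparse vector in place of $x$.

The Gaussian conditioning in Lemma 1 is standard [4, 13, 14]. We also use splitting of a Gaussian observation [15], validation on held-out rows [16], and a classical heat-flow gradient estimate [17]. To our knowledge, the two reductions and the three theorems are new.

## 4 Consequences

**Phase transition.** For plain sparsity with $K\to\infty$ and $K/N\to0$, one has $\mathcal R=(2+o(1))K\log(N/K)$ [18]. Suppose $K\le N^{1-\alpha}$ for a fixed $\alpha>0$. Then the query complexity of exact noiseless recovery is $\Theta(K)$ throughout the range
$$K+1\le M\le(2-\epsilon)K\log(N/K).$$
The lower bound is Theorem 1(b). For the upper bound, read $K+1$ rows and search over supports. These rows are almost surely injective on every space $\mathbb Rx+\mathbb R^S$ with $|S|=K$. Thus no method with $o(K)$ gradient evaluations improves the constant $2$ of $\ell_1$ minimization [19] in the worst case.

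A gain is possible for particular amplitude distributions, and Theorem 2 gives its limit. Without noise, $D_*>0$ exactly when
$$\delta<\delta_{\rm AMP}:=\sup_{\tau>0}\operatorname{mmse}(\tau^2)/\tau^2 .$$
In the hard phase $\rho<\delta<\delta_{\rm AMP}$ described in [20], exact recovery therefore takes $\Theta(N)$ queries.

**Model-based recovery.** Theorem 1 applies to every support model, whether or not its projection is tractable. Since $\mathcal R\ge K$, the lower bound is always of order at least $\epsilon^4K/\log N$. Conversely, the worst-case risk of any denoiser is an achievable number of measurements, up to the margins in part (a). This includes discontinuous denoisers such as the model projection. Theorem 2 gives the limit for random block-sparse signals.

**Over-complete dictionaries and positivity.** Analysis-sparse signals, synthesis-sparse signals, nonnegative sparse signals and low-rank matrices all form cones. Parts (a) and (c) apply to them with no coherence assumption.

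## 5 Conclusion

With Gaussian measurements, momentum and model projections can move the phase transition at most to the denoising limit, unless the number of iterations is nearly linear in the sparsity. Some query algorithm always reaches that limit.

The results count products and do not bound running time. The algorithm in Theorem 1(a) is not computationally efficient, and the lower bounds do not exclude efficient methods that read the whole matrix. We do not show that NIHT itself attains the threshold. Its experiments in [1] use $N$ iterations, which is beyond the range of our lower bounds.

## Appendix: Proofs of Theorems 1–3

**Splitting an observation.** From $y=x+\tau z$ one can produce *looks* $a_ix+z_i'$, with independent standard Gaussian $z_i'$ and adaptively chosen gains $a_i$, provided that $\sum a_i^2\le\tau^{-2}$. To do so, add an independent Brownian bridge on $[0,\tau^{-2}]$ to the path $t\mapsto ty$. The result is a Brownian motion with drift $x$. Its next increment of length $a_i^2$, divided by $a_i$, is the required look. A look with gain zero is pure noise.

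**Revealing the matrix.** Let $\sigma=0$, $x\ne0$ and $T<M$. Regard $u$ as the answer to a zeroth right query $x$. Maintain subspaces $E\subset\mathbb R^N$ and $F\subset\mathbb R^M$, both initially zero. Right queries in $E$ and left queries in $F$ change nothing. Every other query triggers a step $i=0,1,\dots$.

* For a right query $v$, let $e_i$ be the unit vector along $\Pi_{E^\perp}v$, and add it to $E$. Write $\Pi_{F^\perp}\Phi e_i=\chi_ip_i$ with $\chi_i\ge0$ and $\|p_i\|=1$.
* For a left query $p$, let $p_i$ be the unit vector along $\Pi_{F^\perp}p$. Put $e_i=0$ and $\chi_i=0$.

In both cases reveal $g_i=\Phi^Tp_i$ and add $p_i$ to $F$. Since $\Phi E\subset F$ after every step, all answers are given by
$$u=\|x\|\chi_0p_0,\qquad \Phi v=\sum_j\langle g_j,v\rangle p_j,\qquad \Phi^Tp=\sum_j\langle p_j,p\rangle g_j. \tag{4}$$
Let $V_i$ be the span of the algorithm's own right queries up to step $i$. Put $E_i=V_i+\mathbb Rx$ and $s_i=\operatorname{dist}(x,V_i)$. When $s_i>0$, put $n_i=\Pi_{V_i^\perp}x/s_i$.

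**Lemma 1** *At a right step, $\chi_ip_i$ is standard Gaussian in $F^\perp$, conditionally on the past. At every step,*
$$g_i=\chi_ie_i+\Pi_{E_i^\perp}z_i, \tag{5}$$
*where $z_i$ is standard Gaussian and independent of the past and of $\chi_ip_i$. While $s_i>0$, we can write $e_i=c_ix+v_i'$ with $v_i'\in V_i$. Both $c_i$ and $v_i'$ are determined by the right queries, their inner products with $x$, and $\|x\|$. Moreover,*
$$\sum_{j\le i}c_j^2=s_i^{-2}. \tag{6}$$

*Proof.* By induction, the block $\Pi_{F^\perp}\Phi\,\Pi_{E^\perp}$ is conditionally standard Gaussian. Indeed, each step exposes at most one column and then one row of this block, in directions chosen beforehand. The vector $g_i$ is orthogonal to the previous $E$, because $\Phi E\subset F\perp p_i$. Its component along $e_i$ is $\chi_i$. This gives (5), after completing $z_i$ with independent noise.

The coefficients of $e_i$ come from Gram–Schmidt, so they depend only on the stated data. Finally, the nonzero $e_j$ with $j\le i$ form an orthonormal basis of $E_i$, which contains $n_i$, and $\langle e_j,n_i\rangle=c_js_i$. Parseval's identity gives (6). ∎

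We write $a_i=\chi_ic_i$.

**Lemma 2** *In the setting of Theorem 3, there is a procedure that sees $y=x+\tau z$ and $\|x\|^2$, makes at most $Q$ adaptive exact linear measurements of $x$, and returns $x^\sharp$. For every fixed $x$, it satisfies*
$$\mathbb P(\|\hat x-x\|\le d)\le2^{T+1}\,\mathbb P(\|x^\sharp-x\|\le d)+(T+1)e^{-\kappa^2M/8}.$$

*Proof.* First let $\sigma=0$. The procedure runs the algorithm and answers its queries by (4). It measures $\langle v,x\rangle$ for every right query $v$ and for the final output, and adds these vectors to a space $V$, initially zero. It therefore knows $\Pi_Vx$ and $\operatorname{dist}(x,V)$. As soon as this distance is at most $d$, it stops and returns $\Pi_Vx$.

Until then it must generate the steps of Lemma 1. It samples $\chi_ip_i$ itself, and aborts if $\chi_i^2>(1+\kappa)M$. By (5), it must produce
$$g_i=\chi_i\Pi_{V_i}e_i+a_is_in_i+\Pi_{E_i^\perp}z_i .$$
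The first term is known, as are $a_i$ and $s_i$.

Take a look $y'=a_ix+z'$ and an independent standard Gaussian vector $z''$. Two linear measurements give
$$\alpha'=\langle y',n_i\rangle=\langle\Pi_{V_i^\perp}y',x\rangle/s_i,\qquad \alpha''=\langle z'',n_i\rangle .$$
Here $\alpha'\sim\mathcal N(a_is_i,1)$. Abort unless $\alpha'-a_is_i$ has the sign of $a_i$, counting zero as positive. This test is passed with conditional probability $1/2$.

If it is passed, then $|\alpha'|\ge|a_i|s_i$. Choose $\theta$ with $\alpha'\cos\theta+\alpha''\sin\theta=a_is_i$, and set
$$g_i=\chi_i\Pi_{V_i}e_i+\Pi_{V_i^\perp}(y'\cos\theta+z''\sin\theta).$$
The components of $y'$ and $z''$ in $E_i^\perp$ are independent standard Gaussians, and are independent of $(\alpha',\alpha'')$. So, given that the test is passed, $g_i$ has exactly the required law.

A step is generated only when $s_i>d$. By (6), the total squared gain is then at most $(1+\kappa)M/d^2=\tau^{-2}$, so the looks are available. There are at most $T+1$ steps and $3T+3$ measurements. In the true run, some $\chi_i^2$ exceeds $(1+\kappa)M$ with probability at most $(T+1)e^{-\kappa^2M/8}$. The inequality follows.

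For $\sigma>0$, apply the construction to the signal $(x,\sigma)$ and the matrix $[\Phi\ \ w]$, with right queries $(v,0)$. The last coordinate is known, so its contributions to looks and measurements can be simulated. Keep the stopping rule $\operatorname{dist}(x,V)\le d$. Every generated step now has $s_i^2>d^2+\sigma^2$, which gives the stated value of $\tau$. ∎

An exact real measurement can carry infinitely many bits. The next lemma controls this, even when the measurements are adaptive.

**Lemma 3** *Consider a deterministic procedure that is told a number $q$ and then makes $Q$ adaptive measurements $b_k=\langle h_k,x\rangle$. Denote its transcript by $\omega(q,x)=(q,b_1,\dots,b_Q)$. For $A,\nu>0$, let $\mu$ be the image under $\omega$ of the measure*
$$\frac1{2\nu^2}\sum_{B\subset[N],\,|B|\le Q}(2\pi\nu^2)^{-|B|/2}\ \mathrm{Leb}\big|_{[0,A^2]\times\{x'\in\mathbb R^B:\ \|x'\|_1\le A\}}. \tag{7}$$
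*Let $|S|\ge Q+2$, and let $x$ be Gaussian on $\mathbb R^S$ with any mean and covariance $\nu^2\mathbf I$. Then, for every measurable $G$,*
$$\mathbb P\big(\omega(\|x\|^2,x)\in G,\ \|x\|_1\le A\big)\le\mu(G).$$

*Proof.* For a coordinate set $U$, let $H_U$ be the matrix with rows $h_k|_U$. Let $\ell_k(U)$ be the distance of its $k$th row from the span of the earlier rows. Define a measure $\mu_U$ on transcripts sequentially. Use $dq$ first. At step $k$, use $db_k/\ell_k(U)$ if $\ell_k(U)>0$. Otherwise use a unit mass at the answer forced by the linear relation among the rows.

Fix $q$ and run the procedure on a vector $x\in\mathbb R^U$. Orthonormalize the rows of $H_U$ in order, skipping dependent rows, and complete them measurably to an orthonormal basis. Let $t=(t_1,\dots,t_{|U|})$ be the coordinates of $x$ in this basis. Each basis vector depends only on $q$ and the preceding coordinates.

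The map $x\mapsto t$ is therefore a composition of maps that fix some initial coordinates and apply to the rest an orthogonal transformation depending on those coordinates. It preserves Lebesgue measure, and it preserves the uniform measure on every sphere about the origin. Writing $m=\operatorname{rank}H_U$, the measure $\mu_U$ is $dq\,dt_1\cdots dt_m$.

We draw three conclusions.

*(i)* On transcripts for which $H_B$ has full column rank, $\mu_B$ is the image of $dq\,dx'$, with $x'\in\mathbb R^B$.

*(ii)* Take $U=S$ and $q=\|x\|^2$. The map $x\mapsto t$ still preserves Lebesgue measure, because it preserves the uniform measure on each sphere. The whole basis is determined by $(q,t_1,\dots,t_m)$. Integrating over the direction of the remaining coordinates shows that this tuple has density
$$\varphi(t_1,\dots,t_m)\ \varrho\Big(q-\sum_{j\le m}t_j^2\Big).$$
Here $\varphi\le(2\pi\nu^2)^{-m/2}$ is a Gaussian density, and $\varrho$ is the density of the squared norm of a Gaussian vector with covariance $\nu^2\mathbf I$ in dimension $|S|-m\ge2$. Their means may depend on the tuple.

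For every mean, $\varrho\le1/(2\nu^2)$. In dimension two this follows from polar coordinates, and further dimensions only convolve the density. Hence the law of the transcript is at most $(2\nu^2)^{-1}(2\pi\nu^2)^{-m/2}\mu_S$.

*(iii)* Suppose the columns indexed by $B\subset S$ form a basis for the column space of $H_S$. Then the rows of $H_B$ and $H_S$ satisfy the same linear relations, and $\ell_k(B)\le\ell_k(S)$. On such transcripts, $\mu_S\le\mu_B$.

Now suppose $\|x\|_1\le A$, so that $q\le A^2$. An extreme point of the set of minimum $\ell_1$-norm solutions of $H_Sx'=b$ has $\|x'\|_1\le A$ and uses linearly independent columns. Extend these to a column basis $B\subset S$. By (ii), (iii) and (i), the transcripts in $G$ arising in this way from a given $B$ have probability at most the mass assigned to $G$ by the $B$th term of $\mu$. Summing over $B$ proves the lemma. ∎

**Proof 1 (Theorem 3)** Fix $x^0$ and $S$. Condition on $y=x+\tau z$ and on the private randomness of the procedure in Lemma 2. The procedure becomes deterministic, and $x$ is Gaussian on $\mathbb R^S$ with covariance $\nu^2\mathbf I$, where $\nu^{-2}=\eta^{-2}+\tau^{-2}$. Let the procedure return zero if it aborts or receives answers for which it is undefined.

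Define $\psi(y)$ by drawing $(q,x')$ from the normalization of (7) and running the procedure on $y$. Report $q$ as the squared norm, and answer all measurements using $x'$. This denoiser does not depend on $x^0$ or $S$.

The $\ell_1$ ball of radius $A$ in $\mathbb R^k$ has volume $(2A)^k/k!$. Since $\beta=A/\nu$, the total mass of (7) is at most
$$\frac{\beta^2}{2}\sum_{k\le Q}\frac{(N\beta)^k}{k!^2}\le\frac{\beta^2}{2}\Big(\sum_{k\le Q}\frac{(N\beta)^{k/2}}{k!}\Big)^2\le\frac{\beta^2}{2}\Big(e+\frac{e\sqrt{N\beta}}Q\Big)^{2Q}.$$
Integrate Lemma 2 over the set where $\|x-x^0\|\le r$ and $\|x\|_1\le A$. On this set, $\|x^\sharp-x\|\le d$ implies $\|x^\sharp-x^0\|\le d+r$. Under our conditioning, the latter event depends only on the transcript. Lemma 3 gives (3). ∎

**Proof 2 (Theorem 2)** We may assume $D\ge0$ and, after increasing $D$, that it belongs to the set in (2). By continuity of $\operatorname{mmse}$, choose $\kappa\in(0,1)$ and $D'>D$ such that
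$$\operatorname{mmse}(\tau_0^2)>D',\qquad \tau_0^2=\frac{D+\sigma_0^2}{(1+2\kappa)\delta}.$$
We first show that, for some $c_0>0$, every denoiser satisfies
$$\mathbb P\big(\|\psi(x+\tau_0z)-x\|^2\le D'N\big)\le e^{-c_0N}. \tag{8}$$

Let $X$ be one block and $Y$ its noisy copy. As $\theta\downarrow0$, the functions
$$\phi_\theta(a)=\mathbb E\big[(1-e^{-\theta\|X-a\|^2})/\theta\ \big|\ Y\big]$$
increase to $\mathbb E[\|X-a\|^2\mid Y]$. The convergence is locally uniform by Dini's theorem. Since $\phi_\theta(a)\to1/\theta$ as $\|a\|\to\infty$, the infima converge as well. By monotone convergence, there is $\theta>0$ with $\mathbb E\inf_a\phi_\theta(a)=JD''$ and $D''>D'$.

The blocks are conditionally independent given their noisy copies. Markov's inequality therefore bounds the left side of (8) by
$$e^{\theta D'N}(1-\theta JD'')^{N/J}\le e^{-\theta(D''-D')N}.$$
This proves (8). It also holds at every larger noise level, because a denoiser can add noise.

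Choose $0<\eta\le\eta_0$ with $\sqrt D+4\eta\le\sqrt{D'}$. Write $x=x^0+\eta\xi_S$, where $S$ is the union of the active blocks. Apply Theorem 3 conditionally on $(x^0,S)$, with
$$T=\lfloor cN\rfloor,\qquad d^2=DN,\qquad r=2\eta\sqrt N,\qquad A=N+\mathbb E\|x\|_1 .$$
For small $c$, the conditions $|S|\ge Q+2$ and $\|x\|_1\le A$ hold with probability $1-o(1)$. Also $\mathbb P(\|x-x^0\|>r)\le e^{-N/2}$, and $\tau\ge\tau_0$ for large $N$. Thus
$$\mathbb P(\|\hat x-x\|^2\le DN)\le o(1)+\Gamma\,(e^{-c_0N}+e^{-N/2}).$$
Here $\beta=O(N)$, so $\log\Gamma=O(cN\log(1/c)+\log N)$. The right side tends to zero when $c$ is small enough. ∎

For Theorem 1 we need to amplify a small success probability.

**Lemma 4** *Let $0<\kappa\le1/2$ and $L\ge1$, and suppose $\mathbb P(\|\psi(x+z)-x\|\le d)\ge e^{-L}$. Let $\mathcal L(y)$ be a list of $\lceil e^{19L/\kappa}\rceil$ independent samples of $\psi(y+\sqrt\kappa\,z')$. Call $y$ good if $\mathcal L(y)$ contains a point within $d$ of $x$ with probability at least $1-e^{-L}$. Then, with probability at least $1-e^{-L}$ over $z$, every $y$ within $\sqrt L$ of $x+\sqrt{1-\kappa}\,z$ is good.*

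*Proof.* Let $\pi(y)>0$ be the success probability of one sample, and let $m$ be the mean of $z'$ conditional on success. Then $\nabla\log\pi=m/\sqrt\kappa$. Jensen's inequality gives
$$e^{\|m\|^2}\le\mathbb E\,e^{\langle m,z'\rangle}/\pi=e^{\|m\|^2/2}/\pi .$$
Hence $\sqrt{\log(1/\pi)}$ is $(2\kappa)^{-1/2}$-Lipschitz.

The mean of $\pi(x+\sqrt{1-\kappa}\,z)$ is at least $e^{-L}$. So the set of $z$ where this value is at least $e^{-2L}$ has probability at least $e^{-2L}$. With probability at least $1-e^{-L}$, the vector $z$ lies within $(2+\sqrt2)\sqrt L$ of that set. Every $y$ in the statement then satisfies
$$\log\frac1{\pi(y)}\le\Big(\sqrt{2L}+(3+\sqrt2)\sqrt{\frac L{2\kappa}}\Big)^2\le\frac{18L}\kappa .$$
Its list fails with probability at most $\exp(-e^{L/\kappa})\le e^{-L}$. ∎

**Clipping.** Let the noise level be at most one. Suppose an estimate has error at most a random variable $X$ outside an event of probability $O(N^{-2})$. Project it onto the ball of radius $2\sqrt N$ about the observation. If $\|z\|\le2\sqrt N$, the error does not increase, and in all cases it is at most $2\sqrt N+\|z\|$. By Cauchy–Schwarz, the new mean squared error is at most $\mathbb EX^2+C$.

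**Proof 3 (Theorem 1(b) and (c))** In (b) put $\zeta=N^{-4}$ and $R=\mathcal R$. In (c) put $R=\mathcal R_\zeta$. Suppose the claimed bound on $T$ fails, with $c$ small. Then $N\ge R\ge\log(N/\zeta)/(5c\epsilon^4)$.

Extra rows can be ignored, so we may take $M=\lfloor(1-\epsilon)R\rfloor$. With $\kappa=\epsilon/8$, we then have $T<M$ and $(T+1)e^{-\kappa^2M/8}+1/N\le1/4$.

*A weak denoiser.* Put $d=\sqrt{(1+\kappa)M}$, so that $\tau=1$. After rescaling, the algorithm has accuracy $d$ on model signals of norm at most $1/\zeta$. In (c) it also tolerates distance $1/N$ from the model.

Let $x^0\in\Sigma$ with $\|x^0\|\le1/(2\zeta)$. In (b), let $S\in\mathcal M$ contain its support. In (c), let $S=[N]$. In both cases $|S|\ge Q+2$. Apply Theorem 3 with $\eta=N^{-2}$, $r=1/N$ and $A=\sqrt N/\zeta$. Since $\mathbb P(\eta\|\xi_S\|>r)\le1/N$, we get
$$\mathbb P\big(\|\psi(x^0+\eta\xi_S+z)-x^0\|\le d+1\big)\ge1/(4\Gamma).$$
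The density of $\eta\xi_S+z$ relative to $z$ has second moment $(1-\eta^4)^{-|S|/2}\le2$. By Cauchy–Schwarz, every such $x^0$ satisfies
$$\mathbb P\big(\|\psi(x^0+z)-x^0\|\le d+1\big)\ge\frac1{32\Gamma^2}\ge e^{-L},\qquad L=C(T+1)\log(N/\zeta).$$

*Amplification.* Observe $x^0+\tau_1z$, where $\tau_1^{-2}=(1-\kappa)^{-1}+\kappa\le1+3\kappa$. Split it into independent observations
$$y_1=x^0+\sqrt{1-\kappa}\,z_1,\qquad y_2=x^0+z_2/\sqrt\kappa .$$
With probability at least $1-2e^{-L}$, the list $\mathcal L(y_1)$ of Lemma 4 contains a point $v^*$ within $d+1$ of $x^0$.

Return the member $v$ of the list that is nearest to $y_2$. By a union bound over the list, outside a further event of probability $e^{-L}$,
$$\|v-x^0\|^2-\|v^*-x^0\|^2\le\frac2{\sqrt\kappa}\langle z_2,v-v^*\rangle\le\frac{C\sqrt L}{\kappa}\,\|v-v^*\| .$$
The triangle inequality then gives $\|v-x^0\|\le d+1+C\sqrt L/\kappa$. Clip this estimate and rescale by $\tau_1\le1$. We obtain
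$$\sqrt{\mathcal R_\zeta}\le(1+2\kappa)\sqrt M+C\sqrt L/\kappa. \tag{9}$$

*Unbounded signals.* In case (b) we also have $\mathcal R\le\mathcal R_\zeta+C$. To see this, let $H=N^3$, draw $\theta$ uniformly from $[0,H)$, and apply $k(t)=H\lfloor(t+\theta)/H\rfloor$ coordinatewise. Since $k(0)=0$, every $x\in\Sigma$ has $x-k(x)\in\Sigma$, with norm at most $N^{3.5}\le1/(2\zeta)$.

For $y=x+z$, we have $k(y)=k(x)$ except with probability at most $N/H$. Take a denoiser $\psi'$ whose worst-case risk on the bounded problem is at most $\mathcal R_\zeta+1$. Clipping the estimate $k(y)+\psi'(y-k(y))$ proves the claim.

Thus (9) holds with $R$ on the left in both cases. Since $(1+2\kappa)\sqrt M\le(1-\epsilon/4)\sqrt R$, we get $L\ge c'\epsilon^4R$ for an absolute $c'>0$. This contradicts our assumption on $T$ when $c$ is small. ∎

**Proof 4 (Theorem 1(a))** If $T\ge N$, read $N$ rows and solve the linear system. Otherwise put
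$$\kappa=\epsilon/14,\qquad I=\lceil\kappa^{-1}\log(1/\zeta)\rceil,\qquad L=C_1I\log N .$$
Choose $C_1$ large, and then choose $C$ so that $T$ is at least a large multiple of $IL/\kappa^3$.

Use $M_0=\lfloor(1+\epsilon)\mathcal R+T/2\rfloor\le2N$ rows to define $f$. Read $I$ disjoint validation blocks of $\lfloor T/(2I)\rfloor$ other rows each. Put
$$d_t=(1-\kappa)^t,\qquad \tau_t^2=\frac{d_t^2}{(1-\kappa)M_0},\qquad \nu_t^2=\frac{\tau_t^2}{1-\kappa}.$$
By Markov's inequality, some denoiser has squared error at most $(1+\kappa)(\mathcal R+1)$ with probability at least $\kappa/2\ge e^{-L}$, for every signal in $\Sigma$. Since $\Sigma$ is a cone, we can scale it to noise level $\nu_t$. Let $\mathcal L_t$ be the correspondingly scaled list of Lemma 4.

*The algorithm.* Draw a standard Gaussian vector $z_*$ and set $v_0=0$. For $t=0,\dots,I-1$:

1. Compute $\nabla f(v_t)$, and let $W_t=\operatorname{span}\{z_*,\,v_j,\,\nabla f(v_j):j\le t\}$.
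2. Take a $\tau_t$-net of the ball of radius $5\sqrt N\tau_t$ about $v_t$ in $W_t$, with at most $e^L$ points. Form the list $\mathcal L_t(y)$ for every net point $y$.
3. Let $v_{t+1}$ be the candidate with the smallest residual on the next unused validation block.

Return $v_I$. At most $T/2+2I\le T$ queries are used.

*Good events.* Apply Lemma 1 to the $M_0$ main rows, treating the validation rows as private randomness. Let $Z$ have columns $z_*,z_0,\dots,z_{I-1}$, and let $\gamma_i=\langle z_i,n_i\rangle$. Fill in undefined terms with independent Gaussians. Both $Z$ and $\gamma$ are standard Gaussian, since $n_i$ is chosen before $z_i$.

With probability at least $1-1/(2N)$, all of the following hold.

* Every $\chi_i^2$ is at least $(1-\kappa)M_0$.
* We have $\|\gamma\|\le\sqrt L/2$ and $\|Z\|_{\rm op}\le3\sqrt N$.
* For every $t<I$ and every $\alpha$ in a fixed $(3\sqrt N)^{-1}$-net of the unit sphere of $\mathbb R^{I+1}$, all points within $\nu_t\sqrt L$ of $x+\tau_tZ\alpha$ are good for $\mathcal L_t$.

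The last statement follows from Lemma 4 and a union bound, because $Z\alpha$ is standard Gaussian for each fixed $\alpha$.

*Induction.* Suppose $\|v_t-x\|\le d_t$. We claim that some unit vector $\alpha$ satisfies
$$\operatorname{dist}(x+\tau_tZ\alpha,\ W_t)\le\tau_t\sqrt L/2. \tag{10}$$
Let $s\le d_t$ be the distance from $x$ to the span of $v_0,\dots,v_t$. If $s=0$, take $Z\alpha=z_*$.

Otherwise let $\lambda=\sum a_i^2$, summed over the steps so far. By (6), $\lambda\ge\tau_t^{-2}$. The space $F$ is spanned by $u$ and the $\Phi v_j$, so each $g_i$ is a combination of the computed gradients. Hence (5) gives
$$a_ix+z_i-\frac{\gamma_i}{s_i}\,x\in W_t .$$
Multiply by $a_i/\lambda$ and sum. Since $\operatorname{dist}(x,W_t)\le s\le s_i$, Cauchy–Schwarz gives
$$\operatorname{dist}\Big(x+\sum_i\frac{a_i}\lambda z_i,\ W_t\Big)\le\frac{\|\gamma\|}{\sqrt\lambda}.$$
Adding $\sqrt{\tau_t^2-1/\lambda}\;z_*\in W_t$ proves (10).

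The nearest point of $W_t$ in (10) lies within $5\sqrt N\tau_t$ of $v_t$. Round it to the net in step 2, and round $\alpha$ to the net of the sphere. The resulting distance is at most $\tau_t(2+\sqrt L/2)\le\nu_t\sqrt L$, so the net in step 2 contains a good point. Except with probability $e^{-L}$, some candidate therefore has squared error at most $\nu_t^2(1+\kappa)(\mathcal R+1)$.

The validation block is independent of the at most $e^{21L/\kappa}$ candidates. Except with probability $e^{-L}$, its normalized squared residuals equal all their squared errors up to factors $1\pm\kappa$. Consequently,
$$\|v_{t+1}-x\|^2\le\frac{(1+\kappa)^2(\mathcal R+1)}{(1-\kappa)^3M_0}\,d_t^2\le d_{t+1}^2,$$
where we used $M_0\ge(1+14\kappa)(\mathcal R+1)$. The failures within the rounds have total probability at most $2Ie^{-L}\le1/(2N)$. Finally, $d_I\le\zeta$. ∎
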